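# A Sharp Isoperimetric Inequality for the Ljusternik-Schnirelman Spectrum in Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Summary.** – *In a real, complex or quaternionic projective space, a union of neighbourhoods of compact sets, with prescribed categories and radii, has least volume when the sets form a flag of projective subspaces. For the normalized volume, the bound of the real case holds on every closed connected manifold with sectional curvature at least $1$ and diameter at most $\pi/2$. We deduce the optimal bounds for the distribution of a continuous functional on a projective space, in terms of all its Ljusternik-Schnirelman critical values and of a subadditive modulus of continuity.*

## 1. – Introduction.

Let $X$ be a closed Riemannian manifold and let $\Gamma_h$ be the family of the compact sets $K\subseteq X$ with $\operatorname{cat}_XK\ge h$. Degiovanni and Marzocchi [7] proved that the numbers

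$$c_h(f)=\inf_{K\in\Gamma_h}\max_Kf,\qquad 1\le h\le\operatorname{cat}X,$$

are critical values, in the sense of the weak slope, of any continuous $f:X\to\mathbb R$. For a Rayleigh quotient on a projective space they are the eigenvalues, and they determine the volume of every sublevel set. We ask how much this nonlinear spectrum says about those volumes when only a modulus of continuity of $f$ is known. This is an isoperimetric problem for all the classes $\Gamma_h$ at once.

Sharp lower bounds for the neighbourhoods of a single set begin with Lévy's inequality and its extension by Gromov (see [17]). In higher codimension, Gromov's waist theorem [9, 13, 15] treats the fibers of maps defined on the round sphere. Its method applies also to zero sets of odd maps (see [2], and [1] for their Hausdorff measure).

Neighbourhoods of minimal and complex subvarieties are studied in [2, 12, 14]. In positive curvature, the volume of fibers of smooth maps is estimated in [16]. The minimax values are studied as a spectrum in [8].

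These results do not answer our question, for two reasons. First, they rest on homology or on minimality, and a set of large category need not have the corresponding property. Second, a sublevel set contains neighbourhoods of several sets, of different categories. Separate estimates only detect the largest of them, whereas we must also control their overlap.

Our main result is the following. Let $X=\mathbb P^q$ be the projective space over $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension at least $2$, with its standard metric and normalized volume $\mu$. Let $\mathbb P^0\subset\dots\subset\mathbb P^q$ be a flag and set $\mathcal N_r(K)=\{x:d(x,K)<r\}$. Then

$$\mu\Big(\bigcup_h\mathcal N_{r_h}(K_h)\Big)\ \ge\ \mu\Big(\bigcup_h\mathcal N_{r_h}(\mathbb P^{h-1})\Big)\qquad\text{for all }K_h\in\Gamma_h,\ r_h\ge0.\tag{1.1}$$

The sets $K_h$ need not be nested or regular. Moreover, the right hand side for $\mathbb{RP}^n$ is a lower bound in every closed connected $n$-manifold with sectional curvature $\ge1$ and diameter $\le\pi/2$ (Theorem (3.6)). By [10], the condition on the diameter is automatic unless the manifold is homeomorphic to a sphere. To our knowledge, (1.1) is new for one set of given category, and for several sets it is new even when they are zero sets of odd maps.

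The proof maximizes the uncovered volume over families of compact sets with the Hausdorff metric, which is the setting of [7]. We show that the maximum, as a function of the radii, is a subsolution of a linear elliptic equation which the flag solves exactly. This follows the idea of the differential inequality for the isoperimetric profile [5].

Two deformations are used. The first is a weak mean curvature flow in the spirit of [3], defined as a hull with respect to a parabolic version of the functions studied in [11]. Its treatment borrows from Rossi's local maximum principle [19] and from the Morse-theoretic argument of [4] (see also [21]). The second comes from the weak slope of a distance function, and controls the angles at which the boundaries of the neighbourhoods meet. These angles then enter as correlations do in Slepian's lemma [20].

We do not classify the cases of equality. Section 4 contains the application to continuous functionals (Theorems (4.1) and (4.2)) and a Gaussian form of (1.1).

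## 2. – Essential sets and their evolution.

From now on $X$ is a closed connected Riemannian manifold of dimension $n\ge2$, with distance $d$ and normalized volume $\mu$. We assume one of the following:

(A) $X$ has sectional curvature $\ge1$ and diameter $\le\pi/2$. In this case we set $\nu=1$.

(B) $X$ is $\mathbb{CP}^q$ or $\mathbb{HP}^q$, with the metric induced by the unit sphere. In this case we set $\nu=2$ or $\nu=4$ respectively, so that $n=\nu q$.

Case (A) includes $\mathbb{RP}^n$. The bounds on curvature and diameter hold in case (B) too. We refer to [6] for the variation formulas and Toponogov's theorem. As in [7], the category is defined by open coverings and a point has category $1$.

We fix a finite cell decomposition of $X$, the standard one for projective spaces. Its skeleta are denoted by $X^{(j)}$, with $X^{(-1)}=\emptyset$. The next notion is a form of the essential dimension of [8].

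(2.1) DEFINITION. – A compact set $K\subseteq X$ is *$m$-essential* if the inclusion $K\to X$ is not homotopic to a map with values in $X^{(m-1)}$. We denote by $\mathcal E_m$ the family of these sets, with the Hausdorff metric. The empty set is never $m$-essential.

(2.2) PROPOSITION. – *The following facts hold:*

*(a) a compact set which is not $m$-essential has a compact neighbourhood which is not $m$-essential; hence $\mathcal E_m$ is compact;*

*(b) if $K\in\mathcal E_m$ and $H:X\to X$ is homotopic to the identity, then $H(K)\in\mathcal E_m$;*

*(c) $\Gamma_h\subseteq\mathcal E_{\nu(h-1)}$ and $\mathcal E_n=\{X\}$.*

PROOF. – Both $X^{(m-1)}$ and $X$ are ANR's. So we can extend to a neighbourhood first the map into $X^{(m-1)}$ and then the homotopy. Thus $\mathcal E_m$ is closed in the compact space of non-empty compact subsets of $X$, and (a) follows. Property (b) is obtained by composing homotopies.

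The skeleton $X^{(\nu(h-1)-1)}$ has category at most $h-1$ in $X$: in case (A) its dimension is at most $h-2$, and in case (B) it is $\mathbb P^{h-2}$. This gives the inclusion in (c). Finally $H_n(X;\mathbb Z_2)\ne0$, while the complement of a point has the homotopy type of a complex of dimension at most $n-1$. ■

In the rest of this section $m$ is a multiple of $\nu$ with $0\le m<n$. For a symmetric bilinear form $Q$ on a tangent space we set

$$S_m(Q)=\min\{\operatorname{tr}_\Pi Q:\ \Pi\text{ is an }m\text{-dimensional subspace}\},\qquad S_0=0.$$

The function $S_m$ is monotone, positively homogeneous and superadditive. The symbols $\nabla$, $\nabla^2$, $\Delta$ always refer to the space variable.

(2.3) DEFINITION. – A *barrier* for a compact set $K$ is a function $\varphi\in C^\infty(X\times\mathbb R)$ such that $\varphi(\cdot,0)<0$ on $K$ and

$$\partial_t\varphi<S_m(\nabla^2\varphi)\tag{2.4}$$

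everywhere. We set

$$\widehat K=\{(y,t)\in X\times[0,+\infty[\ :\ \varphi(y,t)\le0\text{ for every barrier }\varphi\},\qquad K(t)=\{y:(y,t)\in\widehat K\}.$$

The set $\widehat K$ is closed. If $\chi\in C^\infty(X)$ is negative on $K$, then $\chi-Ct$ is a barrier for large $C$. Therefore

$$\text{for every }\eta>0\text{ we have }K(t)\subseteq\mathcal N_\eta(K)\text{ for all small }t.\tag{2.5}$$

If $m=0$, barriers decrease in time and every $C>0$ is allowed, so $K(t)=K$.

We shall use the regularized maximum $M_\varepsilon(a,b)=\frac12(a+b+\chi_\varepsilon(a-b))$, where $\chi_\varepsilon$ is smooth, convex and equal to $|\cdot|$ outside $]-\varepsilon,\varepsilon[$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\varepsilon$. It preserves (2.4), because it is convex and its partial derivatives are non-negative with sum $1$. Combining finitely many barriers in this way, we see that *every compact subset of $X\times[0,+\infty[$ disjoint from $\widehat K$ admits a barrier which is positive on it.*

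(2.6) LEMMA. – *Let $(y_0,t_0)\in\widehat K$ with $t_0>0$, and let $\psi$ be smooth near $(y_0,t_0)$. If $\psi|_{\widehat K}$ has a local maximum at this point, then $\partial_t\psi\ge S_m(\nabla^2\psi)$ there.*

PROOF. – Suppose not. After subtracting a small quadratic term and adding a constant, we find $\varepsilon>0$ and a closed ball $B\subseteq X\times\,]0,+\infty[$ centred at $(y_0,t_0)$ such that $\psi$ satisfies (2.4) on $B$ and

$$\psi(y_0,t_0)>0,\qquad\psi<-3\varepsilon\ \text{ on }\partial B\cap\widehat K.$$

The compact set $\partial B\cap\{\psi\ge-3\varepsilon\}$ is disjoint from $\widehat K$. So a large multiple of some barrier exceeds $\psi+\varepsilon$ on it. Take a regularized maximum of this multiple and of $-\varepsilon-\varepsilon't$, with $\varepsilon'>0$ small. We obtain a barrier $\varphi$ with $\varphi>\psi+\varepsilon$ on all of $\partial B$.

The function equal to $M_\varepsilon(\varphi,\psi)$ in $B$ and to $\varphi$ elsewhere is then a barrier. It is positive at $(y_0,t_0)$, a contradiction. ■

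(2.7) THEOREM. – *If $K\in\mathcal E_m$, then $K(T)\in\mathcal E_m$ for every $T>0$.*

PROOF. – We may assume $m\ge1$. Suppose $K(T)\notin\mathcal E_m$ and let $N\notin\mathcal E_m$ be a compact neighbourhood of $K(T)$, possibly empty. There are a barrier $\varphi$ and $\tau\in\,]0,T/2[$ such that $\varphi>0$ on $(X\setminus\operatorname{int}N)\times[T-2\tau,T]$.

Add to $\varphi$ a smooth non-negative function of $t$ which is non-increasing for $t\le0$, vanishes on $[0,T-\tau]$ and is large at $-1$ and at $T$. Then $\varphi>0$ for $t=-1$ and for $t=T$, and (2.4) still holds for $t\le T-\tau$. Adding a small positive constant, we may also assume that $0$ is a regular value of $\varphi$. The open set

$$\Omega=\{(y,t):-1<t<T,\ \varphi(y,t)<0\}$$

contains $K\times\{0\}$. For $\varepsilon>0$ the function $G=-t-\varepsilon\log(-\varphi)$ is proper and bounded below on $\Omega$.

At a critical point of $G$ we have $\nabla\varphi=0$ and $-\varphi=\varepsilon\,\partial_t\varphi$. In particular $\varphi=O(\varepsilon)$. Since $0$ is a regular value, for small $\varepsilon$ it follows that $\partial_t\varphi\ge c>0$, with $c$ independent of $\varepsilon$. Hence the critical set is compact, and on it $G=-t+o(1)$ uniformly as $\varepsilon\to0$. Also $G\ge-t-O(\varepsilon)$ on $\Omega$. So, for small $\varepsilon$:

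- the set $\{G\le-T+7\tau/4\}$ is contained in $N\times[T-2\tau,T]$;
- every critical point with $G\ge-T+5\tau/4$ has $t<T-\tau$.

At such a critical point, (2.4) gives $S_m(\nabla^2\varphi)>c$. Thus $\nabla^2\varphi\ge c/m$ on a subspace $E\subseteq T_yX$ of dimension $n-m+1$. The full Hessian of $G$ is a positive multiple of

$$\operatorname{Hess}\varphi+\varepsilon^{-1}\partial_t\varphi\;dt\otimes dt.$$

For small $\varepsilon$ this form is positive definite on $E\oplus\mathbb R\partial_t$, which has codimension $m-1$.

Perturb $G$ slightly in $C^2$, on a compact set, to a Morse function, and choose a regular value $\alpha$ close to $-T+3\tau/2$. All critical points above $\alpha$ have index at most $m-1$. By Morse theory [18], $\Omega$ is obtained from $\{G\le\alpha\}$, up to homotopy, by attaching cells of dimension at most $m-1$.

The projection $\Omega\to X$ sends $\{G\le\alpha\}$ into $N$, so on this set it is homotopic to a map into $X^{(m-1)}$. By homotopy extension and cellular approximation the same is true on $\Omega$. Restricting to $K\times\{0\}$, we contradict $K\in\mathcal E_m$. ■

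Now we study the distance from $K(t)$. We set

$$b_m(r)=(n-m-1)\cot r-(m+\nu-1)\tan r.$$

We say that $w$ *touches $u$ from below* at a point if $w$ is smooth and $w\le u$ near that point, with equality at the point.

(2.8) LEMMA. – *Let $K\in\mathcal E_m$ and $D(x,t)=d(x,K(t))$ for $t>0$. Then $D$ is lower semicontinuous and:*

*(a) there is $C$ such that $t\mapsto D(x,t)^2+Ct$ is non-decreasing for every $x$;*

*(b) if $w$ touches $D$ from below at $(x_0,t_0)$ and $r=D(x_0,t_0)\in\,]0,\pi/2[$, then at that point*

$$|\nabla w|=1,\qquad\Delta w\le(n-1)\cot r,\qquad\partial_tw\ge\cos^2r\,\big(\Delta w-b_m(r)\big).$$

PROOF. – The function $D$ is finite by Theorem (2.7), and lower semicontinuous because $\widehat K$ is closed.

(a) Let $\zeta(t)$ touch $D(x,\cdot)^2$ from below at $t_0$, and let $y_0\in K(t_0)$ be nearest to $x$. Near $y_0$ there is a smooth $\chi\ge d(x,\cdot)^2$, with equality at $y_0$, whose Hessian is bounded above by a constant depending only on $X$. Lemma (2.6), applied to $\zeta(t)-\chi(y)$, gives $\zeta'(t_0)\ge-C$.

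So every function touching $F=D(x,\cdot)^2+Ct$ from below has non-negative derivative there. Suppose $F(t_1)>F(t_2)$ with $t_1<t_2<t_3$. For small $\varepsilon>0$, the function $F(t)+\varepsilon/(t_3-t)$ would have an interior minimum on $[t_1,t_3[$, which is impossible.

(b) Let $\gamma:[0,r]\to X$ be a unit speed minimizing geodesic from $y_0\in K(t_0)$ to $x_0$. We identify the tangent spaces along $\gamma$ by parallel transport. For a unit vector $e\perp\gamma'$ and a smooth function $f$ on $[0,r]$ put

$$I(f,e)=\int_0^r\big(f'^2-\sec(\gamma',e)f^2\big)\,ds.$$

Since $w(\cdot,t_0)$ touches $d(\cdot,y_0)$ from below, the variation formulas give $\nabla w=\gamma'$, $\nabla^2w(\gamma',\gamma')\le0$ and

$$\nabla^2w(e,e)\le I(f,e)\qquad\text{whenever }f(0)=0,\ f(r)=1.\tag{2.9}$$

For $f_1=\sin s/\sin r$ we have $I(f_1,e)\le\cot r$. This proves the first two assertions.

Write $v\in T_{y_0}X$ as $v^\perp+v_0\gamma'$, and let $\ell(v)$ be the length of the curve

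$$s\mapsto\exp_{\gamma(s)}\big(\cos s\;v^\perp+(1-s/r)v_0\gamma'\big),\qquad0\le s\le r.$$

The function

$$\psi(\exp_{y_0}v,t)=w\big(\exp_{x_0}(\cos r\;v^\perp),t\big)-\ell(v)$$

is smooth near $(y_0,t_0)$, vanishes at that point and is non-positive on $\widehat K$. At $(y_0,t_0)$ we have $\partial_t\psi=\partial_tw$, $\nabla\psi=\gamma'$ and, for unit $e\perp\gamma'$,

$$\nabla^2\psi(e,e)=\cos^2r\,\big(\nabla^2w(e,e)-I(f_0,e)\big),\qquad f_0=\cos s/\cos r.$$

Lemma (2.6), applied to $\psi+\Lambda\psi^2$, gives $\partial_tw\ge S_m(\nabla^2\psi+2\Lambda\,\gamma'\otimes\gamma')$. As $\Lambda\to+\infty$, a subsequence of the minimizing subspaces converges to an $m$-dimensional subspace $\Pi\perp\gamma'$. We obtain

$$\operatorname{tr}_\Pi\nabla^2w\le\frac{\partial_tw}{\cos^2r}+\sum_\Pi I(f_0,e),\tag{2.10}$$

where the sum runs over an orthonormal basis. Let $Q$ be the orthogonal complement of $\Pi$ in $\gamma'^\perp$.

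In case (A) we have $I(f_0,e)\le-\tan r$. Adding (2.10) and (2.9) with $f=f_1$ on $Q$, we get $\Delta w\le\partial_tw/\cos^2r+b_m(r)$, as required.

In case (B) we have $\sec(\gamma',e)=1+3|Pe|^2$, where $P$ is the orthogonal projection onto a parallel subspace $E\perp\gamma'$ of dimension $\nu-1$. Since $\dim Q\ge\nu-1$, we can split $Q=Q_1\oplus Q_2$ orthogonally, with $Q_1\perp E$ and $\dim Q_2=\nu-1$. Put $\kappa=\sum_\Pi|Pe|^2$, so that $\sum_{Q_2}|Pe|^2=\nu-1-\kappa$.

We use (2.9) with $f_1$ on $Q_1$ and with $f_2=\sin2s/\sin2r$ on $Q_2$. The sum of all the terms $I$, including those in (2.10), is

$$-m\tan r+(n-m-\nu)\cot r+2(\nu-1)\cot2r-3\kappa\int_0^r(f_0^2-f_2^2)\,ds.$$

The first three terms add up to $b_m(r)$. The last one is non-positive, because $0\le f_2=f_0f_1\le f_0$. We conclude as in case (A). ■

By a *step on $[s_0,s_1]$* we mean a smooth $g:\mathbb R\to[0,1]$ with $g=0$ up to $s_0$, $g=1$ from $s_1$ on, and $g'>0$ in between.

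(2.11) PROPOSITION. – *Let $K\in\mathcal E_m$, $r_0\in\,]0,\pi/2[$ and $\beta>b_m(r_0)$. Set $\widetilde D(x,t)=d(x,K(t/\cos^2r_0))$. Then there is $\delta>0$ such that, for every step $g$ on a subinterval of $]r_0-\delta,r_0+\delta[$, the function $u=g(\widetilde D)$ satisfies*

$$\partial_tu-\Delta u\ge-(g''+\beta g')(\widetilde D)$$

*in the sense of distributions on $X\times\,]0,+\infty[$.*

PROOF. – Let $w$ touch $\widetilde D$ from below at a point where $\widetilde D=r$ is close to $r_0$, and put $Y=\Delta w-b_m(r)$. By Lemma (2.8) there is a constant $C$ with

$$Y\le C,\qquad\partial_tw\ge-C,\qquad\partial_tw\ge\frac{\cos^2r}{\cos^2r_0}\,Y.$$

Use the second inequality if $Y\le-C$ and the third otherwise. In both cases $\partial_tw\ge Y-C\,|\cos^2r/\cos^2r_0-1|$. Hence $\partial_tw\ge\Delta w-\beta$ whenever $|r-r_0|<\delta$, for a suitable $\delta<\min\{r_0,\pi/2-r_0\}$.

Let $g$ be a step on $[s_0,s_1]$ as in the statement. Define a continuous $F$ on $[0,1]$ by $F\circ g=g''+\beta g'$, so that $F(0)=F(1)=0$. We claim that

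$$\partial_tz-\Delta z\ge-F(u)\tag{2.12}$$

at every point $(x_0,t_0)$ where a function $z$ touches $u$ from below.

If $0<u<1$ there, apply the previous step to $w=g^{-1}(z)$, recalling that $|\nabla w|=1$. If $u=1$, then $z$ has a local maximum. If $u=0$, Lemma (2.8)(a) gives $\widetilde D(x,t)\le s_0+d(x,x_0)+C'(t_0-t)$ for $t\le t_0$. Thus $u(x,t)=o(d(x,x_0)^2+t_0-t)$ for $t\le t_0$, which forces $\Delta z\le0\le\partial_tz$. The claim is proved.

Now set

$$u_\tau(x,t)=\inf_{s>0}\Big(u(x,s)+\frac{(t-s)^2}{2\tau}\Big).$$

For $t$ in a compact subset of $]0,+\infty[$ and small $\tau$, the infimum is attained at some $s^*$. By lower semicontinuity, both $u(x,s^*)$ and $u_\tau(x,t)$ tend to $u(x,t)$ as $\tau\to0$.

The functions $u(\cdot,s)$ are uniformly semiconcave, so $u_\tau$ is locally semiconcave in $(x,t)$. By Alexandrov's theorem it has a second order expansion almost everywhere, and its distributional Laplacian is at most the pointwise one.

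A function touching $u_\tau$ from below at $(x,t)$ touches $u$ from below at $(x,s^*)$, after a translation in time and the subtraction of a constant. So (2.12) gives $\partial_tu_\tau-\Delta u_\tau\ge-F(u(x,s^*))$ almost everywhere. Since $F$ is bounded and continuous, the assertion follows from Fatou's lemma as $\tau\to0$. ■

## 3. – The isoperimetric inequality.

Let $\sigma$ be the normalized volume of the unit sphere $S^{n+\nu-1}$. For $0\le m\le n$ we consider on this sphere the function

$$\theta_m(x)=\arcsin\big(x_1^2+\dots+x_{n-m}^2\big)^{1/2}.$$

If $X$ is a projective space, the projection $S^{n+\nu-1}\to X$ carries $\sigma$ to $\mu$. It also carries the functions $\theta_{\nu j}$ to the distances from the members $\mathbb P^j$ of a flag.

Fix multiples $0\le m_1<\dots<m_p<n$ of $\nu$ and put $\mathcal E=\mathcal E_{m_1}\times\dots\times\mathcal E_{m_p}$. For $\mathbf K=(K_1,\dots,K_p)\in\mathcal E$ and $r\in[0,\pi/2]^p$ we define

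$$A(\mathbf K,r)=\{x\in X:d(x,K_j)\ge r_j\text{ for all }j\},$$

$$V(r)=\max_{\mathbf K\in\mathcal E}\mu(A(\mathbf K,r)),\qquad v(r)=\sigma\{\theta_{m_j}\ge r_j\text{ for all }j\}.$$

The relation $x\in A(\mathbf K,r)$ is closed in $(x,\mathbf K,r)$, so $\mu(A(\mathbf K,r))$ is upper semicontinuous. Since $\mathcal E$ is compact, the maximum exists and $V$ is upper semicontinuous. The function $v$ is continuous. We want to prove $V\le v$.

On the open simplex $\Sigma=\{\pi/2>r_1>\dots>r_p>0\}$ consider the operator

$$L=\sum_{j,k}a_{jk}(r)\,\partial_j\partial_k-\sum_jb_{m_j}(r_j)\,\partial_j,\qquad a_{jk}=a_{kj}=\frac{\tan r_k}{\tan r_j}\quad(j\le k).$$

It is elliptic, since $(a_{jk})$ is the Gram matrix in $L^2(\mathbb R)$ of the normalized indicator functions of the intervals $[0,\tan^2r_j]$.

(3.1) LEMMA. – *The function $v$ is smooth in $\Sigma$ and $Lv=0$.*

PROOF. – Write $\vartheta_j=\theta_{m_j}$. Where these functions take values in $]0,\pi/2[$, direct differentiation on the sphere gives

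$$\Delta\vartheta_j=b_{m_j}(\vartheta_j),\qquad\langle\nabla\vartheta_j,\nabla\vartheta_k\rangle=\frac{\tan\vartheta_k}{\tan\vartheta_j}\quad(j\le k).$$

Let $\eta(r)=\prod_j\eta_j(r_j)$ be a test function supported in $\Sigma$, and let $g_j(s)=\int_0^s\eta_j$. We have $v(r)=\int\prod_j\mathbf 1_{\{r_j\le\vartheta_j\}}\,d\sigma$, and each coefficient of $L$ depends only on the variables which are differentiated in its term. Therefore

$$\langle Lv,\eta\rangle=\sum_j\int\Big[(\eta_j'+b_{m_j}\eta_j)\prod_{l\ne j}g_l+\sum_{k\ne j}a_{jk}\eta_j\eta_k\prod_{l\ne j,k}g_l\Big]d\sigma,$$

where all functions are evaluated at $(\vartheta_1,\dots,\vartheta_p)$. The $j$-th integrand is the divergence of $\eta_j(\vartheta_j)\prod_{l\ne j}g_l(\vartheta_l)\,\nabla\vartheta_j$. So $Lv=0$ in the sense of distributions, and elliptic regularity applies. ■

To treat $V$ we need an upper bound for the scalar products of the gradients of the distance functions. Such a bound is false for a general $\mathbf K$. We shall obtain it for a well chosen maximizer by means of the weak slope.

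(3.2) DEFINITION (see [7]). – Let $f:X\to\mathbb R$ be continuous. The *weak slope* $|df|(y)$ is the supremum of the $c\ge0$ for which there are $\delta>0$ and a continuous $H:B(y,\delta)\times[0,\delta]\to X$ with $d(H(x,t),x)\le t$ and $f(H(x,t))\le f(x)-ct$.

We use the following consequence of [7, Proposition (2.6) and Lemma (3.5)].

(D) *If $Z$ is compact and $|df|>0$ on $Z$, there are a neighbourhood $U$ of $Z$, numbers $c,\delta>0$ and a continuous $H:X\times[0,\delta]\to X$ such that $d(H(x,t),x)\le t$ and $f(H(x,t))\le f(x)$ for all $x$, while $f(H(x,t))\le f(x)-ct$ for $x\in U$.*

The next lemma is a standard argument in the critical point theory of distance functions [10].

(3.3) LEMMA. – *Let $A\subseteq X$ be compact and non-empty, and let $\rho=d(\cdot,A)$. If $\rho(y)>0$ and $|d(-\rho)|(y)=0$, then for every $z\in X$*

$$\cos d(y,z)\,\cos\rho(y)\le\cos\rho(z).$$

PROOF. – We may assume $z\ne y$. Let $e$ be the initial direction of a minimizing geodesic from $y$ to $z$. Suppose that every shortest geodesic from $y$ to $A$ makes an angle greater than $\pi/2$ with $e$. By compactness and the first variation formula, $\rho$ then increases at a uniform positive rate, near $y$, along the flow of a unit vector field extending $e$. This gives $|d(-\rho)|(y)>0$.

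So some shortest geodesic from $y$ to $A$, ending at a point $x$, makes an angle at most $\pi/2$ with $e$. Toponogov's theorem gives $\cos d(z,x)\ge\cos d(y,z)\cos\rho(y)$, and $d(z,x)\ge\rho(z)$. ■

(3.4) LEMMA. – *Let $r\in\Sigma$ with $V(r)>0$ and let $\varepsilon>0$. Then there are $\mathbf K\in\mathcal E$ with $\mu(A(\mathbf K,r))=V(r)$ and $\delta>0$ with the following property. Let each $K_j$ evolve with $m=m_j$, and set*

$$D_j(x,t)=d\big(x,K_j(t/\cos^2r_j)\big).$$

*If $0<t<\delta$, $j<k$ and*

$$D_l(x,t)>r_l-\delta\ \text{ for all }l,\qquad D_j(x,t)<r_j+\delta,\qquad D_k(x,t)<r_k+\delta,$$

*then $\langle\nabla D_j,\nabla D_k\rangle\le a_{jk}(r)+\varepsilon$ at $(x,t)$, provided that both gradients exist.*

PROOF. – Write $A(\mathbf K)=A(\mathbf K,r)$. The maximizers form a compact subset of $\mathcal E$. On it the function $\mathbf K\mapsto\int d(x,A(\mathbf K))\,d\mu$ is lower semicontinuous. Choose a point $\mathbf K^0$ where this function is least, and put $A=A(\mathbf K^0)$ and $\rho=d(\cdot,A)$. Then

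$$\mathbf K'\in\mathcal E,\quad A(\mathbf K')\supseteq A\quad\Longrightarrow\quad A(\mathbf K')=A.\tag{$*$}$$

Indeed such a $\mathbf K'$ is a maximizer, and a strict inclusion would lower the integral. Observe that $A(\mathbf K')\supseteq A$ means exactly that $\rho\ge r_k$ on $K'_k$ for every $k$.

Let $Z_k$ be the compact set of the $y$ with $\rho(y)=r_k$ for which there are $j<k$ and $z\in X$ such that

$$\rho(z)=r_j,\qquad\cos d(y,z)\ge\frac{\cos r_j}{\cos r_k}+\varepsilon\sin r_j\sin r_k.$$

By Lemma (3.3), $|d(-\rho)|>0$ on $Z_k$. Apply (D) to $-\rho$ and $Z_k$, and set $K_k=H(K_k^0,t)$ with $t>0$ small. If $Z_k$ is empty, set $K_k=K_k^0$.

Then $K_k\in\mathcal E_{m_k}$ and $\rho\ge r_k$ on $K_k$. By $(*)$, $A(\mathbf K)=A$. Moreover $K_k\cap Z_k=\emptyset$: the points coming from $U$ have $\rho>r_k$, and the others have moved too little to reach $Z_k$.

Suppose that no $\delta$ works for this $\mathbf K$. Then there are counterexamples $(x_i,t_i)$, with fixed $j<k$, corresponding to $\delta_i\to0$. Passing to a subsequence, we may assume that $x_i\to x$ and that $K_l(t_i/\cos^2r_l)\to K_l'$ for each $l$.

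By Theorem (2.7), Proposition (2.2) and (2.5), we have $\mathbf K'\in\mathcal E$ and $K'_l\subseteq K_l$. Hence $A(\mathbf K')=A$ by $(*)$. Since $d(x,K_l')\ge r_l$ for all $l$, we get $x\in A$.

Let $z_i$ and $y_i$ be the points nearest to $x_i$ in the $j$-th and in the $k$-th evolved set. We may assume $z_i\to z\in K_j$ and $y_i\to y\in K_k$. Then $d(x,z)=r_j$ and $d(x,y)=r_k$, so $\rho(z)=r_j$ and $\rho(y)=r_k$.

The angle at $x_i$ between the minimizing geodesics to $z_i$ and $y_i$ has cosine $\langle\nabla D_j,\nabla D_k\rangle>a_{jk}(r)+\varepsilon$. In the limit, Toponogov's theorem gives

$$\cos d(y,z)\ge\cos r_j\cos r_k+\big(a_{jk}(r)+\varepsilon\big)\sin r_j\sin r_k=\frac{\cos r_j}{\cos r_k}+\varepsilon\sin r_j\sin r_k.$$

Thus $y\in K_k\cap Z_k$, a contradiction. ■

(3.5) THEOREM. – *Let $r\in\Sigma$ with $V(r)>0$. Let $\phi$ be smooth near $r$, with $V\le\phi$ and $V(r)=\phi(r)$. Then $L\phi(r)\ge0$.*

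PROOF. – Suppose $L\phi(r)<0$. For $\varepsilon>0$ put $\beta_j=b_{m_j}(r_j)+\varepsilon$. Consider the following operator with constant coefficients, acting in a variable $s\in\mathbb R^p$:

$$L_\varepsilon=\sum_j\partial_j^2+\sum_{j\ne k}\big(a_{jk}(r)+\varepsilon\big)\partial_j\partial_k-\sum_j\beta_j\partial_j.$$

Fix $\varepsilon$ so small that $L_\varepsilon$ is elliptic and $L_\varepsilon\phi(r)<0$. Then fix $\lambda>0$ such that

$$\Psi(t,s)=\phi(s)+\lambda\big(t+|s-r|^2\big)$$

satisfies $\partial_t\Psi+L_\varepsilon\Psi<0$ for $s$ near $r$.

Take $\mathbf K$, $D_j$ and $\delta$ from Lemma (3.4). Reduce $\delta$ so that the last inequality and $V\le\phi$ hold when $\max_j|s_j-r_j|\le\delta$, and so that Proposition (2.11) applies to each $D_j$ with $\beta=\beta_j$.

Let $g$ be a step on $[-\eta,\eta]$, with $0<\eta<\delta/(4\sqrt p)$. For $0<t<\delta$ and $|s-r|\le\delta/2$ put

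$$u_j=g(D_j-s_j),\qquad\Phi(t,s)=\int_X\prod_ju_j\,d\mu.$$

The function $\Phi$ is smooth in $s$, with derivatives bounded uniformly in $t$.

Fix $s$. We test the inequality of Proposition (2.11) for $u_j$ with $\zeta(t)\prod_{l\ne j}u_l$, where $\zeta\ge0$ is a test function, and we sum over $j$. To justify this, first mollify all the inequalities in $t$, which makes the $u_j$ locally Lipschitz in $(x,t)$. One can then pass to the limit, because the $u_j$, their spatial gradients and the right hand sides are bounded and their mollifications converge in $L^2_{\rm loc}$. We obtain, in the sense of distributions in $t$,

$$\partial_t\Phi\ge-\sum_j\int\Big[(g_j''+\beta_jg_j')\prod_{l\ne j}u_l+\sum_{k\ne j}g_j'g_k'\,\langle\nabla D_j,\nabla D_k\rangle\prod_{l\ne j,k}u_l\Big]d\mu.$$

Here $g_j'$ and $g_j''$ stand for $g'(D_j-s_j)$ and $g''(D_j-s_j)$. The coefficient of each scalar product is non-negative, and Lemma (3.4) applies wherever it is not zero. Therefore

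$$\partial_t\Phi+L_\varepsilon\Phi\ge0.$$

Next we compare $\Phi$ with $\phi$. Since $g(D_j-s_j)=\int g'(\xi)\mathbf 1_{\{D_j\ge s_j+\xi\}}\,d\xi$, Theorem (2.7) gives

$$\Phi(t,s)\le\int V(s+\xi)\prod_jg'(\xi_j)\,d\xi\le\phi(s)+O(\eta).$$

On the other hand, let $s^\eta=(r_1-2\eta,\dots,r_p-2\eta)$. By (2.5) there is $\tau\in\,]0,\delta/2[$ such that $D_j\ge r_j-\eta$ on $A(\mathbf K,r)$ for $0<t<\tau$. For such $t$ we have $\Phi(t,s^\eta)\ge V(r)=\phi(r)$.

Let $\chi\ge0$ be smooth, with compact support in $]0,\tau[$ and integral $1$. Set $\overline\Phi(t,s)=\int\Phi(t+t',s)\chi(t')\,dt'$. This function is smooth on the cylinder $0\le t\le\delta/2$, $|s-r|\le\delta/2$, and there

$$(\partial_t+L_\varepsilon)(\overline\Phi-\Psi)>0.$$

At $(0,s^\eta)$ we have $\overline\Phi-\Psi\ge-O(\eta)$. Where $t=\delta/2$ or $|s-r|=\delta/2$, we have

$$\overline\Phi-\Psi\le-\lambda\min\{\delta/2,\delta^2/4\}+O(\eta).$$

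So, for small $\eta$, the maximum of $\overline\Phi-\Psi$ on the cylinder is attained at a point with $t<\delta/2$ and $|s-r|<\delta/2$. At that point $\partial_t(\overline\Phi-\Psi)\le0$ and $L_\varepsilon(\overline\Phi-\Psi)\le0$, a contradiction. ■

We can now prove the main result.

(3.6) THEOREM. – *Let $X$ satisfy (A) or (B). Let $0\le m_1<\dots<m_p\le n$ be multiples of $\nu$, let $K_j\in\mathcal E_{m_j}$ and let $r_j\ge0$. Then*

$$\mu\Big(\bigcup_{j=1}^p\mathcal N_{r_j}(K_j)\Big)\ge\sigma\Big(\bigcup_{j=1}^p\{\theta_{m_j}<r_j\}\Big).$$

*This applies in particular when $\operatorname{cat}_XK_j\ge m_j/\nu+1$. In a projective space, equality holds for a flag of subspaces of real dimensions $m_j$.*

PROOF. – If $m_p=n$, then $K_p=X$; so either the left hand side is $1$, or $r_p=0$ and this index can be dropped. If some $r_j>\pi/2$, the left hand side is again $1$. Thus it remains to prove $V\le v$ on $[0,\pi/2]^p$ when $m_p<n$. We use induction on $p$, the case $p=0$ being trivial.

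First let $r\notin\Sigma$. There are three possibilities.

- Some $r_j=0$. The $j$-th condition is empty on both sides, and the inductive hypothesis applies.
- Some $r_j=\pi/2$. Then $A(\mathbf K,r)$ lies in a positive level set of $d(\cdot,K_j)$. This set is negligible, since $|\nabla d(\cdot,K_j)|=1$ almost everywhere outside $K_j$. So $V(r)=0$.
- Some $r_j\le r_{j+1}$. Since $\theta_{m_j}\ge\theta_{m_{j+1}}$, dropping the $j$-th condition does not change $v(r)$. It does not decrease $V(r)$, and the inductive hypothesis applies.

Hence $V\le v$ outside $\Sigma$.

Suppose now that $M=\max(V-v)>0$. The function $e(s)=\sigma\{\theta_{m_1}<s\}$ satisfies $0\le e\le1$, $e'>0$ and $e''=b_{m_1}e'$ on $]0,\pi/2[$. Let $r$ be a maximum point of

$$V(r)-v(r)+\tfrac M2\,e(r_1)^2$$

on the cube. Then $V(r)-v(r)\ge M/2$, so $r\in\Sigma$ and $V(r)>0$. Theorem (3.5) applies to $\phi=v-\frac M2e^2+\text{const}$. But Lemma (3.1) gives $L\phi(r)=-M\,e'(r_1)^2<0$, a contradiction.

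The last two assertions follow from Proposition (2.2)(c) and from the description of the $\theta_m$ at the beginning of this section. ■

(3.7) REMARK. – The bound on the diameter cannot be omitted in (A). In the round sphere, a small ball has half the normalized volume of a ball of the same radius in $\mathbb{RP}^n$.

## 4. – The distribution of a continuous functional.

Let $\omega:[0,+\infty[\,\to[0,+\infty[$ be continuous and non-decreasing, with $\omega(0)=0$. We say that $f:X\to\mathbb R$ has *modulus $\omega$* if $|f(x)-f(y)|\le\omega(d(x,y))$ for all $x,y$. We write $c_h=c_h(f)$. By [7, Theorem (3.7)], each $c_h$ is attained at a point where $|df|=0$.

(4.1) THEOREM. – *Let $X$ satisfy (A) or (B) and let $f$ have modulus $\omega$. Then for every $t\in\mathbb R$*

$$\mu\{f>t\}\le\sigma\Big\{\min_{1\le h\le\operatorname{cat}X}\big(c_h+\omega(\theta_{\nu(h-1)})\big)>t\Big\}.$$

PROOF. – For every $\varepsilon>0$ the set $\{f\le c_h+\varepsilon\}$ belongs to $\Gamma_h$. By Proposition (2.2), $K_h=\{f\le c_h\}$ belongs to $\mathcal E_{\nu(h-1)}$. Moreover $f\le c_h+\omega(d(\cdot,K_h))$.

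Given $t$, choose $r_h\ge0$ such that, for $s\in[0,\pi/2]$, the inequality $c_h+\omega(s)<t$ is equivalent to $s<r_h$. Then $\{f<t\}$ contains $\bigcup_h\mathcal N_{r_h}(K_h)$. Theorem (3.6) gives

$$\mu\{f<t\}\ge\sigma\Big\{\min_h\big(c_h+\omega(\theta_{\nu(h-1)})\big)<t\Big\}.$$

Apply this at $t+\varepsilon$, let $\varepsilon\to0^+$ and pass to complements. ■

In a projective space there is also a lower bound, and both bounds are attained for all $t$ at once.

(4.2) THEOREM. – *Let $X=\mathbb P^q$ be a real, complex or quaternionic projective space of real dimension at least $2$, and let $f$ have modulus $\omega$. Define*

$$f^*=\min_{1\le h\le q+1}\big(c_h+\omega(d(\cdot,\mathbb P^{h-1}))\big),\qquad f_*=\max_{1\le h\le q+1}\big(c_h-\omega(d(\cdot,\mathbb P^{q+1-h}))\big).$$

*Then for every $t\in\mathbb R$*

$$\mu\{f_*>t\}\le\mu\{f>t\}\le\mu\{f^*>t\}.$$

*Moreover $c_h(f_*)=c_h(f^*)=c_h$ for every $h$. If $\omega$ is subadditive, then $f_*$ and $f^*$ have modulus $\omega$, so neither bound can be improved.*

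PROOF. – The upper bound is Theorem (4.1).

For $\varepsilon>0$ the set $\{f\le c_h-\varepsilon\}$ has category at most $h-1$. Since $\operatorname{cat}X=q+1$, the set $\{f\ge c_h-\varepsilon\}$ has category at least $q+2-h$. Hence $c_{q+2-h}(-f)\le-c_h$, so that $(-f)^*\le-f_*$. Theorem (4.1), applied to $-f$, gives $\mu\{f<t\}\le\mu\{f_*<t\}$ for all $t$. This is equivalent to the lower bound.

A subspace of dimension $h-1$ belongs to $\Gamma_h$. A subspace of dimension $q+1-h$ meets every member of $\Gamma_h$, because its complement deforms onto a subspace of dimension $h-2$. So a function which is $\le c_h$ on a subspace of the first kind, and $\ge c_h$ on one of the second, has $h$-th value $c_h$.

Put $\mathbb P^{-1}=\emptyset$ and note that $c_{q+1}-c_1\le\omega(\pi/2)$. Then $f^*\le c_h$ on $\mathbb P^{h-1}$, and $f^*\ge c_h$ on the orthogonal complement of $\mathbb P^{h-2}$. Likewise $f_*\ge c_h$ on $\mathbb P^{q+1-h}$, and $f_*\le c_h$ on the orthogonal complement of $\mathbb P^{q-h}$.

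Finally, if $\omega$ is subadditive, each $\omega(d(\cdot,\mathbb P^j))$ has modulus $\omega$. This property is preserved by maxima and minima. ■

In particular, under the assumptions of Theorem (4.2),

$$\int G(f_*)\,d\mu\le\int G(f)\,d\mu\le\int G(f^*)\,d\mu$$

for every non-decreasing $G:\mathbb R\to\mathbb R$.

We end with a form of (1.1) which does not depend on the dimension. Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$.

(4.3) COROLLARY. – *Let $N\ge k_1>\dots>k_p\ge1$, let $F_j:\mathbb R^N\to\mathbb R^{k_j}$ be odd and continuous, and let $r_j\ge0$. Then*

$$\gamma_N\Big(\bigcup_j\mathcal N_{r_j}\big(F_j^{-1}(0)\big)\Big)\ge\gamma_N\Big(\bigcup_j\{x_1^2+\dots+x_{k_j}^2<r_j^2\}\Big).$$

PROOF. – For large $n$ define $T_n:S^n\to\mathbb R^N$ by $T_n(x)=\sqrt n\,(x_1,\dots,x_N)$. Let $Z_j$ be the zero set of $F_j\circ T_n$ and let $K_j$ be its image in $\mathbb{RP}^n$.

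We have $K_j\in\mathcal E_{n-k_j}$. Otherwise, lifting the homotopy, we would get an odd map $Z_j\to S^{n-k_j-1}$. Extend it to an odd map $S^n\to\mathbb R^{n-k_j}$. Together with $F_j\circ T_n$, it gives an odd map $S^n\to\mathbb R^n\setminus\{0\}$, against the Borsuk-Ulam theorem.

The map $T_n$ is Lipschitz of constant $\sqrt n$. So Theorem (3.6) yields

$$\sigma\Big(T_n^{-1}\bigcup_j\mathcal N_{r_j}\big(F_j^{-1}(0)\big)\Big)\ge\sigma\Big(\bigcup_j\{\theta_{n-k_j}<r_j/\sqrt n\}\Big).$$

The image of $\sigma$ under $T_n$ has density proportional to $(1-|x|^2/n)_+^{(n-N-1)/2}$. It therefore converges to $\gamma_N$ in total variation, and the assertion follows as $n\to\infty$. ■
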